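\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage{algorithm,algorithmic}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Prox}{\mathrm{Prox}}
\newcommand{\hg}{\hat{\nabla}}

\title{Short Proofs and Corrected Query Complexities for Lightweight
Zeroth-Order Proximal Gradient Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zeroth-order (ZO) methods minimize a function from its values alone.
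\citet{gu} gave convergence theorems for two stagewise reductions of composite
finite-sum problems. From these they derived the query complexities
$\tilde\cO(n\log\frac1\epsilon+\frac d\epsilon)$ (convex case) and
$\tilde\cO(\frac{n+d}{\epsilon^2})$ (non-convex case), up to a system error
$\cO(\mu^2+G_*^2)$. We prove each reduction theorem in a few lines and with
smaller constants, restoring a dropped factor in the second. The proofs compare
function values and do not track the minimizers of the stage problems. The query
complexities cannot be proved as printed, because they are false: on a family of
quadratics with $G_*=0$, every algorithm needs more than $nd/2$ queries to reach
constant accuracy. They become true once the variance of the component gradients
is added to the system error. We prove this corrected statement by one argument
that covers both SVRG and SAGA.
\end{abstract}

\section{Introduction}

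We consider the composite problem
\begin{equation}\label{problem}
\min_{x\in\R^d}\Big\{F(x)=f(x)+r(x)\Big\},\qquad f(x)=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
with smooth components $f_i$ and a known convex regularizer $r$. A query returns
one value $f_i(x)$, and the \emph{function query complexity} (FQC) of an algorithm
counts its queries.

The main result of \citet{gu} has two layers. The first consists of two reduction
theorems (their Theorems 1 and 2). These turn a solver that shrinks the optimality
gap of strongly convex problems, up to an additive error, into solvers for convex
and for non-convex problems. The second layer inserts two ZO solvers, ZOR-ProxSVRG
and ZOR-ProxSAGA, into the reductions (their Theorems 3 and 4 and Corollaries 3
and 4). Its conclusion is the first row of Table~\ref{table}. There $\mu$ is the
finite-difference radius, and $G_*$ bounds the gradient of the smooth part of each
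stage problem at the minimizer of that problem.

\begin{table}[ht]
\caption{Queries needed to reach accuracy $\epsilon$ above the system error. The
quantity $\zeta_*^2$ bounds the variance of the component gradients
(Section~\ref{sec:apply}).}\label{table}
\centering\small\setlength{\tabcolsep}{4pt}
\begin{tabular}{lccc}
\toprule
Result & Convex FQC & Non-convex FQC & System error\\
\midrule
\citet{gu}, refuted here & $\tilde\cO(n\log\frac1\epsilon+\frac d\epsilon)$
 & $\tilde\cO(\frac{n+d}{\epsilon^2})$ & $\cO(\mu^2+G_*^2)$\\[2pt]
Theorem~\ref{thm:lower}, any algorithm & $>nd/2$ & $>nd/2$ & $\cO(\mu^2+G_*^2)$\\[2pt]
Corollaries~\ref{cor:C} and~\ref{cor:NC} & $\cO(n\log\frac1\epsilon+\frac d\epsilon)$
 & $\cO(\frac{n+d}{\epsilon^2})$ & $\cO(\mu^2+G_*^2+\zeta_*^2)$\\[2pt]
Corollary~\ref{cor:exact}, convex $f_i$ & $\cO(nd\log\frac1\epsilon+\frac d\epsilon)$
 & -- & $\cO(\mu^2)$\\
\bottomrule
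\end{tabular}
\end{table}

We give simpler proofs of the first layer at full strength. For the second layer
no proof at full strength exists, so we disprove the printed statement and prove a
corrected one.

\medskip\noindent\textbf{Novelties.}
\begin{itemize}
\item Each reduction theorem follows from one scalar recursion
(Theorems~\ref{thm:C} and~\ref{thm:NC}). The first proof uses no stage minimizers,
no estimates of distances to them, and no convexity. The second is a telescoping
sum that uses strong convexity once.
\item A single argument treats both inner solvers (Theorem~\ref{thm:inner}). It
needs no separate variance lemmas for the two methods, no auxiliary proximal
iterate and no Lyapunov function.
\item A lower bound shows that the printed query counts and the printed system
error cannot hold together (Theorem~\ref{thm:lower}). The same construction shows
that the added variance term has the right order.
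\end{itemize}

\section{Related Work}

\textbf{Black-Box Reduction Techniques.}
The convex reduction is AdaptReg of \citet{azh}, with additive errors allowed.
Their proof, which \citet{gu} follow, is the simplest earlier one that we know. It
bounds the distance from each stage minimizer to a solution and then transfers the
optimality gap from one stage to the next. We measure every stage against the fixed
value $\min F$, as is also done in analyses of variable smoothing \citep{prisma}.

The non-convex reduction is an inexact proximal point method; see \citet{chen},
and \citet{deng} for subproblem errors with a relative and an absolute part. Our
proof uses the difference between a function and its Moreau envelope. This
\emph{proximal gap} is a known progress measure for bundle methods \citep{diaz},
and \citet{liao} use it to certify stationarity of weakly convex functions. Our
observation is that the hypothesis of \citet{gu} already is a descent inequality
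for this gap.

\medskip\noindent\textbf{Zeroth-Order Optimization.}
Proximal stochastic ZO methods were analyzed by \citet{ghadimi}. The inner solvers
below adapt Prox-SVRG \citep{xiao} and SAGA \citep{saga}. Treating both through a
table is due to \citet{hofmann}, and tables of noisy gradients appear in
\citet{kul} and \citet{gorbunov}. Our analysis combines the one-step inequality of
\citet{lan} with a second-moment bound taken at the minimizer, as in
\citet{khaled}. Both ingredients are standard and are proved here.

Methods that remove the noise of the random directions maintain estimates of whole
gradients \citep{ji,zivr,aivr}. In particular, the strongly convex bounds of
\citet{zivr,aivr} contain a term $nd$. Our lower bound rests on Gaussian
conditioning, a classical tool of average-case complexity \citep{traub}. Related
lower bounds for stochastic ZO oracles are in \citet{duchi} and \citet{zhang}. We
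are not aware of an earlier report that the claims of \citet{gu} fail.

\section{Preliminaries}

Norms are Euclidean. We assume that $F$ has a minimizer $x^*$, write
$F^*=F(x^*)$, and start from a point $x_0$ with $F(x_0)-F^*\le\Delta<\infty$.
Constants hidden in query counts do not depend on $n$, $d$, $\mu$ or $\epsilon$.
They may depend on $\Delta$ and on the parameters $L,\sigma,\gamma_0,\Theta$
introduced below. Constants hidden in system errors may also depend on $d$. The
symbol $\tilde\cO$ allows logarithmic factors in $n$ and $d$.

\begin{definition}
A differentiable $g$ is \emph{$L$-smooth} when
$|g(y)-g(x)-\langle\nabla g(x),y-x\rangle|\le\frac L2\|y-x\|^2$ for all $x,y$.
Convexity of $g-\frac\gamma2\|\cdot\|^2$ is called \emph{$\gamma$-strong
convexity}, and convexity of $g+\frac\sigma2\|\cdot\|^2$ is called
\emph{$\sigma$-weak convexity}. Here $L,\gamma,\sigma>0$.
\end{definition}

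\begin{definition}[Moreau Envelope]
We write $F_\lambda(x)$ for the minimum value of
$F+\frac1{2\lambda}\|\cdot-x\|^2$ and $\Prox_{\lambda F}(x)$ for its minimizer.
\end{definition}

If $F$ is closed and $\sigma$-weakly convex and $0<\lambda<1/\sigma$, then
$\nabla F_\lambda(x)=(x-\Prox_{\lambda F}(x))/\lambda$ \citep{davis}. As in
Theorem~2 of \citet{gu}, the norm of this vector measures stationarity.

\subsection{Assumptions}
The numbering agrees with \citet{gu}.
\begin{itemize}\setlength{\itemsep}{0pt}
\item[\textbf{A1.}] The components $f_1,\dots,f_n$ are $L$-smooth.
\item[\textbf{A2.}] Their average $f$ is $\gamma$-strongly convex.
\item[\textbf{A3.}] Their average $f$ is convex.
\item[\textbf{A4.}] Their average $f$ is $\sigma$-weakly convex.
\item[\textbf{A5.}] The regularizer $r$ is proper, closed and convex, and
$\Prox_{\eta r}$ costs no queries.
\end{itemize}

\subsection{ZO Gradient Estimation}
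With $u$ uniform on the unit sphere, two queries give the \emph{random ZO estimator}
\[
\hg f_i(x)=\frac d\mu\,[f_i(x+\mu u)-f_i(x)]\,u .
\]
Let $f_\mu(x)=\E f(x+\mu w)$, with $w$ uniform in the unit ball. The divergence
theorem gives \citep{flaxman}
\begin{equation}\label{unbiased}
\frac1n\sum_{i=1}^n\E\,\hg f_i(x)=\nabla f_\mu(x).
\end{equation}

\section{Zeroth-Order Reduction Frameworks}

\begin{definition}[ZOOD Property; \citealp{gu}]
Let $0<\K<1$ and $\delta_\mu,\cE\ge0$. A solver $\cA$ has the \emph{ZO objective
decrease} (ZOOD) property on an objective $\Phi$ when, for each input $x$, its
output $x'=\cA(\Phi,x)$ obeys
\[
\E[\Phi(x')-\min\Phi-\delta_\mu]\le\K\,[\Phi(x)-\min\Phi-\delta_\mu]+\cE .
\]
\end{definition}

The two errors enter only through the number
$\rho=\delta_\mu+\frac{\cE}{1-\K}$, since the property can be rewritten as
\begin{equation}\label{zood}
\E\,\Phi(x')\le\K\,\Phi(x)+(1-\K)(\min\Phi+\rho).
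\end{equation}
In this form $\min\Phi$ occurs once and with a positive coefficient. Any upper
bound on it may therefore be substituted, and there is no need to locate the
minimizer. As in \citet{gu}, the theorems of this section assume \eqref{zood} at
every stage, conditionally on the past and with the same constants.

\subsection{AdaptRdct-C}
Given $\gamma_0>0$, the convex framework computes, for $s=0,\dots,S-1$,
\[
x_{s+1}=\cA(F^{(\gamma_s)},x_s),\qquad\text{where}\quad
F^{(\gamma_s)}=F+\frac{\gamma_s}2\|\cdot-x_0\|^2,\quad \gamma_s=\K^{s/2}\gamma_0 .
\]

\begin{theorem}\label{thm:C}
Let $\|x_0-x^*\|^2\le\Theta$, and let $\cA$ have the ZOOD property. Then
\[
\E[F(x_S)-F^*]\le\rho+\K^S(\Delta-\rho)
+\Big(\frac12+\frac1{2\sqrt\K}\Big)\K^{S/2}\gamma_0\Theta .
\]
\end{theorem}

\begin{remark}
The first two terms add up to at most
$\delta_\mu+\K^S(\Delta-\delta_\mu)+\frac{\cE}{1-\K}$. Hence
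Theorem~\ref{thm:C} contains Theorem~1 of \citet{gu} and lowers its constant
$\frac12+\frac2{\sqrt\K}$. The proof, in Appendix~A, does not use their hypotheses
A1, A3 and A5.
\end{remark}

\subsection{AdaptRdct-NC}
The non-convex framework sets $\lambda=\frac1{2\sigma}$, computes for $s=1,\dots,S$
\[
x_s=\cA(F^{(s)},x_{s-1}),\qquad\text{where}\quad F^{(s)}=F+\sigma\|\cdot-x_{s-1}\|^2,
\]
and returns a uniformly chosen iterate $x_\alpha$.

\begin{theorem}\label{thm:NC}
Assume A4 and A5, and let $\cA$ have the ZOOD property. Then
\begin{equation}\label{ncsum}
\sum_{s=0}^{S}\E\|\nabla F_\lambda(x_s)\|^2\le8\sigma\Big(\frac{\Delta}{1-\K}+S\rho\Big).
\end{equation}
\end{theorem}

\begin{remark}\label{rem:index}
Dividing by $S+1$ gives, with room to spare, Theorem~2 of \citet{gu}:
\begin{equation}\label{gubound}
\E\|\nabla F_\lambda(x_\alpha)\|^2\le\frac{8\sigma(2\K+1)\Delta}{(1-\K)(S+1)}
+24\sigma\delta_\mu+\frac{24\sigma\cE}{1-\K}.
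\end{equation}
Here $\alpha$ is uniform on $\{0,\dots,S\}$, as in their proof. Their pseudocode
uses $\{1,\dots,S\}$. Dividing \eqref{ncsum} by $S$ covers that choice when
$2\K S\ge1$, which always holds for their value $\K=\frac34$. Appendix~B also
covers $2\K S<1$.
\end{remark}

\begin{remark}
\citet{gu} print the last term of \eqref{gubound} without $\sigma$. The factor is
dropped in the final step of their proof, and it is needed. For $F(x)=\sigma x^2$
and $x_0=1$, a solver that stays at $1$ satisfies \eqref{zood} at every stage with
$\K=\frac12$, $\delta_\mu=0$ and $\cE=\sigma$. The left side of \eqref{gubound} is
then $\sigma^2$, whereas the printed bound tends to $48\sigma$ as $S\to\infty$.
\end{remark}

\section{Applications to Lightweight Variance Reduced ZO Proximal Algorithms}
\label{sec:apply}

\subsection{Lightweight Variance Reduced ZO Proximal Algorithms}
Algorithm~\ref{alg} describes both one epoch of ZOR-ProxSVRG and ZOR-ProxSAGA. We
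fix two conventions. First, the estimate at a reference point is recalled from a
table and is not recomputed along a new direction; Remark~\ref{rem:gap} explains
why. Second, both methods return a random iterate. \citet{gu} analyze such an
output for SVRG, but the last iterate for SAGA.

\begin{algorithm}[ht]
\caption{ZOR-ProxSVRG and ZOR-ProxSAGA with stored estimates}\label{alg}
\begin{algorithmic}[1]
\STATE Set $y_i=\hg f_i(x_0)$ for $i=1,\dots,n$.
\FOR{$k=0,\dots,m-1$}
\STATE Draw a uniform $b$-element subset $\cI_k$ of $\{1,\dots,n\}$.
\STATE Compute $g_i=\hg f_i(x_k)$ for $i\in\cI_k$, with fresh directions.
\STATE Set $v_k=\frac1b\sum_{i\in\cI_k}(g_i-y_i)+\frac1n\sum_{j=1}^ny_j$ and
$x_{k+1}=\Prox_{\eta r}(x_k-\eta v_k)$.
\STATE For SAGA only, overwrite $y_i$ by $g_i$ for $i\in\cI_k$.
\ENDFOR
\STATE Return $x'$, drawn uniformly from $x_1,\dots,x_m$.
\end{algorithmic}
\end{algorithm}

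Let $V(x)=\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2$, and put
\[
\zeta^2=\begin{cases}V(x^*)&\text{if every $f_i$ is convex},\\
\sup_xV(x)&\text{otherwise},\end{cases}
\qquad\qquad H^2=\|\nabla f(x^*)\|^2+\zeta^2 .
\]

\begin{theorem}\label{thm:inner}
Assume A1, A2 and A5. Let $0<\eta\le\frac1{96dL}$ and $m\ge\frac4{\eta\gamma}$.
Either version of Algorithm~\ref{alg} uses $2n+2bm$ queries and satisfies
\[
\E[F(x')-F^*]\le\tfrac34[F(x_0)-F^*]+36\eta dH^2+dL\mu^2 .
\]
In particular, with $\eta=\frac1{96dL}$, $m=\lceil\frac4{\eta\gamma}\rceil$ and
$b=\cO(1)$, it has the ZOOD property with FQC $\cO(n+\frac{dL}\gamma)$,
$\K=\frac34$, $\delta_\mu=4dL\mu^2$ and $\cE=\frac{3H^2}{8L}$.
\end{theorem}

\begin{remark}
The proof, in Appendix~C, also applies when the table is identically zero. Plain
proximal ZO stochastic gradient descent therefore has the same guarantee, without
the term $n$ in its cost.
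\end{remark}

\subsection{Applying the Reduction Frameworks}
In a stage problem the quadratic term is added to every component, which leaves
$V$ unchanged. Let $G_*^2$ and $\zeta_*^2$ be constants that bound the two summands
of $H^2$ for all stage problems of a run. The first is the quantity in
Definition~5 of \citet{gu}.

\begin{corollary}\label{cor:C}
Assume A1, A3 and A5. With either version of Algorithm~\ref{alg}, AdaptRdct-C
attains $\E[F(x_S)-F^*]\le\epsilon+\cO(\mu^2+G_*^2+\zeta_*^2)$ with FQC
$\cO(n\log\frac1\epsilon+\frac d\epsilon)$.
\end{corollary}

\begin{corollary}\label{cor:NC}
Assume A1, A4 and A5. With either version of Algorithm~\ref{alg}, AdaptRdct-NC
attains $\E\|\nabla F_\lambda(x_\alpha)\|^2\le\epsilon^2+\cO(\mu^2+G_*^2+\zeta_*^2)$
with FQC $\cO(\frac{n+d}{\epsilon^2})$.
\end{corollary}

\begin{remark}
When the stage components are convex, $\zeta_*$ involves $V$ only at the stage
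minimizers. In Corollary~\ref{cor:NC} this can always be arranged by taking
$\sigma=L$. Otherwise the bounds are informative only if $V$ is bounded. The
arguments of \citet{gu} also use convexity of the components, in their Lemma~7 and
Appendix~D, although their assumptions do not list it.
\end{remark}

One can instead remove the extra error and pay for it in queries.

\begin{corollary}\label{cor:exact}
Assume A1 and A5, and let every $f_i$ be convex. With $2nd$ additional queries per
stage, AdaptRdct-C attains $\E[F(x_S)-F^*]\le\epsilon+\cO(\mu^2)$ with FQC
$\cO(nd\log\frac1\epsilon+\frac d\epsilon)$. For $\epsilon\le1/n$ this is
$\tilde\cO(d/\epsilon)$, which is within the count claimed by \citet{gu}.
\end{corollary}

\section{A Lower Bound}

\begin{theorem}\label{thm:lower}
Let $r=0$, $x_0=0$ and $f_i(x)=\frac12\|x\|^2-\langle a_i,x\rangle$. For every
randomized adaptive algorithm that makes at most $nd/2$ queries, there are
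$a_1,\dots,a_n\in\R^d$ with $\|x^*\|\le7$ for which its output $x'$ satisfies
$\E\|x'-x^*\|^2\ge\frac14$. Consequently
\[
\E[F(x')-F^*]\ge\tfrac18,\qquad \E\|\nabla F(x')\|^2\ge\tfrac14,\qquad
\E\|\nabla F_{1/2}(x')\|^2\ge\tfrac19 .
\]
\end{theorem}

\begin{remark}
These instances satisfy A1--A5 with $L=\gamma=\sigma=1$, $\Delta=25$ and
$\Theta=49$. Since $r=0$, the gradient of each stage objective vanishes at its
minimizer, so $G_*=0$. Take $\epsilon=\frac1{100}$, then $n=d$ large, then $\mu$
small. Corollaries~3 and~4 of \citet{gu} would beat the three bounds above with
$\tilde\cO(n+d)<nd/2$ queries. They are therefore false, however the algorithms
are implemented. Their Theorems~3 and~4 fail as well for any absolute constant
$\K<1$, because a constant number of calls to the solver would give the same
contradiction.
\end{remark}

\begin{remark}\label{rem:gap}
The original argument uses two incompatible properties. Its variance bound needs
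the estimates at the current point and at the reference point to share a fresh
direction. Its unbiasedness step needs the subtracted reference estimate to average
to the stored full estimate. With a fresh direction it does not, because the error
in the stored estimate is frozen and the iterates depend on it.

Recomputing fails even when $H=0$. Take $n=1$, $r=0$ and $f=\frac12\|\cdot\|^2$,
and let $u_0$ be the direction used at the snapshot $x_0$. The recomputed SVRG
direction is $d\,uu^\top(x_k-x_0)$ plus a multiple of $u_0$. By induction
$\E[x_k\mid u_0]\in x_0+\R u_0$, so Jensen's inequality gives
$\E f(x_k)\ge(1-\frac1d)f(x_0)$ throughout the epoch.
\end{remark}

\section{Conclusion}
Written in the form \eqref{zood}, the ZOOD property yields both reduction theorems
of \citet{gu} through one-step recursions on function values. Their query
complexities, additive in $n$ and $d$, hold up to a system error that includes the
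variance of the component gradients. Without that term, more than $nd/2$ queries
are necessary.

\section*{Appendix A: Proof of Theorem~\ref{thm:C}}

\begin{proof}
Evaluating at $x^*$ gives $\min F^{(\gamma_s)}\le F^*+\frac12\gamma_s\Theta$. Also
$F\le F^{(\gamma_{s+1})}\le F^{(\gamma_s)}$ pointwise. By \eqref{zood}, the numbers
$D_s=\E F^{(\gamma_s)}(x_s)-F^*-\rho$ therefore satisfy
\[
D_{s+1}\le\K D_s+\tfrac{1-\K}2\gamma_s\Theta,\qquad D_0\le\Delta-\rho .
\]
The constant $c=\frac12+\frac1{2\sqrt\K}$ solves $\K c+\frac{1-\K}2=\sqrt\K\,c$, so
induction gives $D_s\le\K^s(\Delta-\rho)+c\gamma_s\Theta$. Finally,
$\E F(x_S)-F^*\le\rho+D_S$.
\end{proof}

\section*{Appendix B: Proof of Theorem~\ref{thm:NC}}

\begin{proof}
The function $F+\sigma\|\cdot-x\|^2$ is $\sigma$-strongly convex. It equals $F(x)$
at $x$ and has minimum $F_\lambda(x)$. Hence
\begin{equation}\label{gap}
h(x):=F(x)-F_\lambda(x)\ge\frac\sigma2\|x-\Prox_{\lambda F}(x)\|^2
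=\frac1{8\sigma}\|\nabla F_\lambda(x)\|^2 .
\end{equation}
Since $F\le F^{(s)}$, inequality \eqref{zood} for $\Phi=F^{(s)}$ gives
\[
(1-\K)\,\E h(x_{s-1})\le\E[F(x_{s-1})-F(x_s)]+(1-\K)\rho .
\]
Sum over $s=1,\dots,S$, and add $(1-\K)\E h(x_S)\le\E F(x_S)-F^*$, which holds
because $F\ge F_\lambda\ge F^*$. The result is
\begin{equation}\label{gapsum}
\sum_{s=0}^S\E h(x_s)\le\frac\Delta{1-\K}+S\rho ,
\end{equation}
and \eqref{gap} turns this into \eqref{ncsum}.
\end{proof}

\noindent\textbf{The remaining case of Remark~\ref{rem:index}.}
This paragraph is needed only if $x_0$ is excluded from the output and $2\K S<1$.
It borrows the use of Young's inequality from \citet{gu}. Put
$g=F+\sigma\|\cdot-x\|^2-F_\lambda(x)$ and $p=\Prox_{\lambda F}(x)$, so that
$g\ge\frac\sigma2\|\cdot-p\|^2$. For every $y$,
\[
\tfrac1{4\sigma}\|\nabla F_\lambda(x)\|^2=\sigma\|x-p\|^2
\le g(x)+\sigma\|x-y\|^2+2g(y)=F(x)-F(y)+3g(y).
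\]
For $x=x_s$ with $s<S$ take $y=x_{s+1}$, for which
$\E g(y)\le\K\,\E h(x_s)+(1-\K)\rho$. For $x=x_S$ take $y=p$. Summing and using
\eqref{gapsum} bounds the left side of \eqref{ncsum} by
$4\sigma(\frac{2\K+1}{1-\K}\Delta+3S\rho)$. Divide by $S$ and use
$\frac4S\le\frac8{S+1}$ to obtain \eqref{gubound}.

\section*{Appendix C: Proof of Theorem~\ref{thm:inner}}

\begin{proof}
We may assume $H<\infty$. Put $e_k=\E F(x_k)-F^*$,
$\bar e=\frac1m\sum_{k=1}^me_k$ and $B=4dH^2+\frac12d^2L^2\mu^2$. Let $y_i^k$ be
the table at the start of step $k$, and set
\[
M_k=\frac1n\sum_i\E\|\hg f_i(x_k)\|^2,\qquad Y_k=\frac1n\sum_i\E\|y_i^k\|^2 .
\]
Lemma~\ref{lem:moment} in Appendix~E gives $M_k\le8dLe_k+B$.

By \eqref{unbiased}, the error $\xi_k=v_k-\nabla f_\mu(x_k)$ equals
$\frac1b\sum_{i\in\cI_k}(g_i-y_i^k)$ minus its conditional mean given the past.
Thus $\xi_k$ is conditionally centered, and $\E\|\xi_k\|^2\le2M_k+2Y_k$.
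Lemma~\ref{lem:step} now gives
\begin{equation}\label{onestep}
e_{k+1}\le\frac{\E\|x_k-x^*\|^2-\E\|x_{k+1}-x^*\|^2}{2\eta}
+2\eta(M_k+Y_k)+\frac{L\mu^2}2 .
\end{equation}
The table satisfies $Y_0=M_0$ and $Y_{k+1}=(1-p)Y_k+pM_k$, with $p=0$ for SVRG and
$p=b/n$ for SAGA. In particular, all these expectations are finite by induction.
Unrolling the recursion and using $\sum_{j\ge0}p(1-p)^j\le1$ gives
$\sum_{k<m}Y_k\le mM_0+\sum_{k<m}M_k$. Since $\gamma\le L$ forces $m\ge4$,
\[
\frac2m\sum_{k<m}(M_k+Y_k)\le2M_0+\frac4m\sum_{k<m}M_k\le8dL(3e_0+4\bar e)+6B .
\]
Average \eqref{onestep} over $k<m$. Using $\|x_0-x^*\|^2\le2e_0/\gamma$,
$\eta\gamma m\ge4$ and $8\eta dL\le\frac1{12}$, we get
\[
\bar e\le\frac{e_0}4+\frac{3e_0+4\bar e}{12}+6\eta B+\frac{L\mu^2}2 .
\]
Therefore $\bar e\le\frac34e_0+9\eta B+\frac34L\mu^2
\le\frac34e_0+36\eta dH^2+dL\mu^2$, and $\bar e=\E F(x')-F^*$.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:C} and~\ref{cor:NC}]
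The stage components are $L'$-smooth, with $L'=L+\gamma_0$ and $L'=L+2\sigma$
respectively. By Theorem~\ref{thm:inner}, every stage satisfies \eqref{zood} with
\[
\K=\frac34,\qquad \rho=4dL'\mu^2+\frac{3(G_*^2+\zeta_*^2)}{2L'} .
\]
In the convex case, take the least $S$ with
$\K^{S/2}(\Delta+2\gamma_0\Theta)\le\epsilon$. Theorem~\ref{thm:C} bounds the error
by $\epsilon+\rho$. Summing a geometric series, the cost is
$\sum_{s<S}\cO(n+dL'/\gamma_s)=\cO(n\log\frac1\epsilon+\frac d\epsilon)$.

In the non-convex case, take $S=1+\lfloor32\sigma\Delta/\epsilon^2\rfloor$.
Theorem~\ref{thm:NC} bounds the error by $\epsilon^2+8\sigma\rho$ for either range
of $\alpha$, and each stage costs $\cO(n+dL'/\sigma)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
We use coordinate estimates as control variates, as in \citet{ji} and
\citet{aivr}. Consider one stage, in the notation of Theorem~\ref{thm:inner}.
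Central differences of radius $\mu$ along the axes give, with $2nd$ queries, vectors
$c_i$ with $\|c_i-\nabla f_i(x_0)\|^2\le dL^2\mu^2/4$. Replace $f_i$ by
$f_i-\langle c_i,\cdot\rangle$ and $r$ by $r+\frac1n\sum_i\langle c_i,\cdot\rangle$.
This leaves $F$ unchanged. By \eqref{coco} below, the new splitting has
\[
H^2=\frac1n\sum_i\|\nabla f_i(x^*)-c_i\|^2\le4Le_0+\tfrac12dL^2\mu^2 .
\]
Theorem~\ref{thm:inner} with $\eta=\frac1{1152dL}$ then gives
$\E F(x')-F^*\le\frac78e_0+2dL\mu^2$ at cost $\cO(nd+dL/\gamma)$. Conclude as for
Corollary~\ref{cor:C}, now with $\K=\frac78$. For $\epsilon\le1/n$ we have
$n\log\frac1\epsilon=n\log n+n\log\frac1{n\epsilon}\le(1+\log n)/\epsilon$.
\end{proof}

\section*{Appendix D: Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Draw the $a_i$ independently from $\mathcal N(0,\frac ndI)$. Then
$x^*=\frac1n\sum_ia_i$ has law $\mathcal N(0,\frac1dI)$, so $\E\|x^*\|^2=1$ and
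$\E\|x^*\|^4=1+\frac2d\le3$.

Fix the random seed of the algorithm. Querying $f_i$ at $x$ amounts to observing
$\langle a_i,x\rangle$. Let $P_i$ be the orthogonal projector onto the span of the
points at which $f_i$ has been queried. Given the answers so far, the $a_i$ are
independent Gaussians with covariances $\frac nd(I-P_i)$. This follows by
induction: the next query $(i,x)$ is determined by the earlier answers, and it
reveals only the coordinate of $a_i$ along $(I-P_i)x$, which is independent of the
orthogonal coordinates. After at most $N$ queries,
$\sum_i\operatorname{rank}P_i\le N$. Hence any function $z$ of the seed and the
answers satisfies
\begin{equation}\label{bayes}
\E\|z-x^*\|^2\ge\frac1{n^2}\cdot\frac nd\,\E\sum_i(d-\operatorname{rank}P_i)
\ge1-\frac N{nd}.
\end{equation}

Let $N\le nd/2$, and let $z$ be the projection of $x'$ onto the ball of radius $7$
about the origin. If $\|x^*\|>7$, then
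$\|z-x^*\|^2\le4\|x^*\|^2\le\frac4{49}\|x^*\|^4$. This event thus contributes at
most $\frac{12}{49}<\frac14$ to the left side of \eqref{bayes}. If $\|x^*\|\le7$,
then $\|x'-x^*\|\ge\|z-x^*\|$. Therefore
\[
\E\big[\|x'-x^*\|^2\,\mathbf 1_{\{\|x^*\|\le7\}}\big]>\tfrac14 ,
\]
and some fixed instance with $\|x^*\|\le7$ has $\E\|x'-x^*\|^2\ge\frac14$. The
remaining claims follow from $F(x)-F^*=\frac12\|x-x^*\|^2$ and
$\nabla F_{1/2}(x)=\frac23(x-x^*)$.
\end{proof}

\begin{remark}
The same instances show that the variance term has the right order. Suppose that
$N=nd/8$ queries guarantee
$\E[F(x')-F^*]\le\frac34[F(x_0)-F^*]+c\,\zeta^2+\cO(\mu^2)$ for all
$a_1,\dots,a_n$. Average over the Gaussian law, under which $\E\zeta^2=n-1$, and
let $\mu\to0$. Then \eqref{bayes} gives $\frac7{16}\le\frac38+cn$, that is,
$c\ge\frac d{128N}$. For $m\ge384d$, Theorem~\ref{thm:inner} with $\eta=4/m$ and
$b=1$ gives $c=144d/m$, which has the same order for large $n$ and $d$.
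\end{remark}

\section*{Appendix E: Auxiliary Lemmas}
Both lemmas are standard. They assume A1, A3 and A5.

\begin{lemma}\label{lem:moment}
For every $x$,
\[
\frac1n\sum_i\E\|\hg f_i(x)\|^2\le8dL[F(x)-F^*]+4dH^2+\tfrac12d^2L^2\mu^2 .
\]
\end{lemma}

\begin{proof}
Smoothness gives
$\|\hg f_i(x)\|\le d\,|\langle\nabla f_i(x),u\rangle|+\frac12dL\mu$. As
$\E uu^\top=I/d$, we get
$\E\|\hg f_i(x)\|^2\le2d\|\nabla f_i(x)\|^2+\frac12d^2L^2\mu^2$. It remains to show
\begin{equation}\label{growth}
\frac1n\sum_i\|\nabla f_i(x)\|^2\le4L[F(x)-F^*]+2H^2 .
\end{equation}
For convex $L$-smooth $g$, the function
$R_g(x)=g(x)-g(x^*)-\langle\nabla g(x^*),x-x^*\rangle$ is nonnegative and
$L$-smooth. A gradient step of size $1/L$ lowers it by at least
$\|\nabla R_g(x)\|^2/(2L)$, so $\|\nabla g(x)-\nabla g(x^*)\|^2\le2LR_g(x)$.
Moreover $R_f\le F-F^*$, because $-\nabla f(x^*)\in\partial r(x^*)$.

If every $f_i$ is convex, averaging over $g=f_i$ gives
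\begin{equation}\label{coco}
\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(x^*)\|^2\le2L[F(x)-F^*],
\end{equation}
and \eqref{growth} follows since $\frac1n\sum_i\|\nabla f_i(x^*)\|^2=H^2$.
Otherwise, write the left side of \eqref{growth} as $\|\nabla f(x)\|^2+V(x)$ and
take $g=f$ to bound it by $4L[F(x)-F^*]+2\|\nabla f(x^*)\|^2+\zeta^2$.
\end{proof}

\begin{lemma}\label{lem:step}
Let $0<\eta\le\frac1{2L}$, $v=\nabla f_\mu(x)+\xi$ and
$x^+=\Prox_{\eta r}(x-\eta v)$. Then
\[
F(x^+)-F^*\le\frac{\|x-x^*\|^2-\|x^+-x^*\|^2}{2\eta}-\langle\xi,x-x^*\rangle
+\eta\|\xi\|^2+\frac{L\mu^2}2 .
\]
\end{lemma}

\begin{proof}
As an average of translates of $f$ by a centered vector of length at most $\mu$,
the function $f_\mu$ is convex and $L$-smooth, and
$f\le f_\mu\le f+\frac12L\mu^2$. Together with
$\frac{x-x^+}\eta-v\in\partial r(x^+)$, this gives
\begin{align*}
f(x^+)-f(x^*)&\le\langle\nabla f_\mu(x),x^+-x^*\rangle+\frac L2\|x^+-x\|^2+\frac{L\mu^2}2,\\
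r(x^+)-r(x^*)&\le-\langle v,x^+-x^*\rangle
+\frac{\|x-x^*\|^2-\|x^+-x^*\|^2-\|x^+-x\|^2}{2\eta}.
\end{align*}
Add the two lines, and use
$\langle\xi,x-x^+\rangle\le\eta\|\xi\|^2+\frac1{4\eta}\|x^+-x\|^2$ and
$\frac L2\le\frac1{4\eta}$.
\end{proof}

\end{document}
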